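# Optimal estimation of the velocity of time-shifted Brown-Resnick processes on grids of arbitrary mesh and extent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-shifted Brown-Resnick processes describe extremes that travel with a velocity $\tau$. We determine how accurately $\tau$ can be estimated from one realisation on a grid of mesh $\Delta$, when the other parameters are unknown and the window is fixed or increasing in space and in time. In one or two space dimensions, and for almost every $\tau$, the optimal error on a window of space-time volume $V$ is $\Delta^3V^{-1/2}$, up to logarithmic factors. For $n^3$ observations of a planar process on the unit cube this is $n^{-3}$, the square of the parametric rate. In that case a least squares fit at data-selected lags attains the rate without logarithmic loss. The exceptional velocities are arithmetic: rational ones can be recovered exactly, and some nearly rational ones are polynomially harder to estimate. The proofs rest on a two-sided comparison between Brown-Resnick and Gaussian experiments for general dependence functions.

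## 1 Introduction

Brown-Resnick processes are standard max-stable models for environmental extremes. They originate in Brown and Resnick (1977), and were extended to space by Kabluchko et al. (2009) and to space-time by Davis et al. (2013). Since rain cells and storms move, several space-time models contain a velocity; see Huser (2013) and Embrechts et al. (2016). Buhl and Klüppelberg (2019) give a velocity to any Brown-Resnick process by the time shift $\eta(s-t\tau,t)$. Serre-Combe et al. (2026) use such a shift to model advection in high-resolution rainfall data.

Buhl and Klüppelberg fit their model by generalised least squares to the empirical extremogram at finitely many lags, on a window that is fixed in some directions and increases in others. With $N$ observations, their central limit theorem has rate $o(N^{2/5})$. If a spatial exponent is at most one, the model is not differentiable at $\tau=h/u$, where $(h,u)$ is a lag, and they exclude these values. As more lags are admitted, the excluded values become dense. This leaves open how much information on the velocity the data contain, and what role the excluded values play.

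We answer both questions. The main contributions are the following.

– We find the optimal rate for almost every velocity, up to logarithmic factors, simultaneously for increasing windows, fine grids and all mixtures of the two (Theorem 4). On fine grids it is polynomially faster than the parametric rate, and the gain comes from lags with $h/u$ very close to $\tau$.

– On a fixed window we remove the logarithms and attain the rate by least squares (Theorem 5).

– We show that both the upper and the lower bound fail at certain velocities (Proposition 1).

– We reduce lower and upper bounds for a general Brown-Resnick process to one Gaussian vector (Theorems 1 and 2). The reduction needs no differentiability in the parameter and no bound on the condition number of a covariance matrix.

The gain has a simple source. A storm that is visible in $T$ frames is sampled on $T$ shifted copies of the spatial grid. In dimension $p$ these interlace, for typical $\tau$, into a set with spacing $T^{-1/p}$ pixels. An error $v$ in the velocity moves the points by up to $Tv$ pixels, and so changes their spacings by the relative amount $T^{1+1/p}v$.

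Several ingredients have precedents. Engelke et al. (2015) estimate Brown-Resnick models from the Gaussian increments seen after a high exceedance, and Robert (2020) studies power variations of Brown-Resnick processes on fine grids. Higher-order quadratic variations are treated in Istas and Lang (1997). Koike (2017) studies a small shift between two Brownian motions, and Robinson and Milanfar (2006) give Cramér-Rao bounds for registering aliased images. Lee and Stein (2026) initialise a velocity by minimising the empirical variogram between adjacent frames. Our first step does the same between distant frames. Diophantine approximation enters minimax rates for deconvolution in Johnstone and Raimondo (2004). To our knowledge, the rate found here is new even for the underlying Gaussian model.

Section 2 introduces the model and the observation scheme. Section 3 contains the comparison with a Gaussian experiment, and Section 4 treats that experiment. The main results are in Section 5. The longer proofs are collected in the Appendix.

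## 2 Model description and the observation scheme

Let $W$ be a centred Gaussian process on $\mathbb R^d\times\mathbb R$ with $W(0)=0$ and $\operatorname{Var}[W(z)-W(z')]=2\delta(z-z')$. Let $W_i$ be independent copies of $W$, and let $\xi_i$ be the points of an independent Poisson process with intensity $\xi^{-2}d\xi$. The Brown-Resnick process with dependence function $\delta$ is
$$\eta(z)=\bigvee_{i\ge1}\xi_i\,e^{W_i(z)-\delta(z)} .$$
It is stationary with unit Fréchet margins. We call the functions under the maximum *storms*.

**Assumption 1.** Let $d=d_1+\dots+d_J\le3$, and split spatial vectors into blocks of these dimensions. The dependence function is
$$\delta_\theta(h,u)=\sum_{j=1}^J|A_j(h_j-u\tau_j)|^{\alpha_j}+A_0|u|^{\alpha_0}.\tag{2.1}$$
For a fixed $\kappa\in(0,1)$, the parameter space $\Theta$ consists of all $\tau\in[-1,1]^d$, all $\alpha_0,\dots,\alpha_J\in[\kappa,2-\kappa]$, all $A_0\in[\kappa,1/\kappa]$, and all symmetric matrices $A_1,\dots,A_J$ with eigenvalues in $[\kappa,1/\kappa]$.

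For $J=1$ this is the time shift of the geometrically anisotropic model (I) of Buhl and Klüppelberg (2019). For $d_1=\dots=d_J=1$ it is their model (III). By symmetry it suffices to estimate $\tau_1$, and we write $p=d_1$.

**Assumption 2.** We observe $\eta_y=\eta(\Delta y)$ for $y\in\mathcal D=\{1,\dots,m\}^d\times\{1,\dots,n\}$, where $0<\Delta\le1$ and $m\Delta\ge1$.

We write $\mathbb P_\delta$ or $\mathbb P_\theta$ for the law of the observations, and set
$$N=m^dn,\qquad L=\log N,\qquad T=\min(n,1/\Delta),\qquad M=N\Delta^d/T .$$
Thus $T$ is of the order of the number of frames in which a storm is visible, and $M$ is of the order of the number of visible storms. The optimal rate will be
$$r_N=(N\Delta^{d-p})^{-1/2}\,T^{-1-1/p}.\tag{2.2}$$

**Example 1.** If $n\Delta\ge1$, then $M$ is the volume of the window and $r_N=\Delta^{(p+3)/2+1/p}M^{-1/2}$. The exponent of $\Delta$ equals $3$ for both $p=1$ and $p=2$. The fixed and increasing domains of Buhl and Klüppelberg correspond to $\Delta=1$, where $r_N=N^{-1/2}$.

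Let $\langle v\rangle$ be the distance from $v$ to the integer lattice in the maximum norm. For $K_0\ge1$ define
$$\mathcal T^{q}_{K_0}=\big\{\tau\in[-1,1]^q:\ \langle u\tau\rangle\ge K_0^{-1}u^{-1/q}(\log eu)^{-2}\ \text{ for all }u\in\mathbb N\big\}.$$
By a union bound, the complement has measure $O(K_0^{-q})$. Hence almost every velocity belongs to one of these sets.

A *box* is a product of integer intervals. *Physical* distances are grid distances multiplied by $\Delta$. We write $\mathrm{TV}$ for the total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Positive constants $c,C$ may change from line to line, and never depend on $m,n,\Delta$ or $\theta$. Statements involving $L$ are for large $N$, and exponents of $L$ depend only on $\kappa$ and $d$.

## 3 Comparison with a Gaussian experiment

In this section $\delta$ need not have the form (2.1). We use only the following condition, which holds uniformly on $\Theta$.

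**Assumption 3.** For some $C_0$, we have $\delta(z)\le C_0|z|^\kappa$ if $|z|\le1$, and $\delta(z)\ge|z|^\kappa/C_0$ if $|z|\ge1$.

For a finite set $B\subset\mathbb Z^{d+1}$ and $y\in B$, let $Q^{B,y}_\delta$ be the Gaussian law of the *profile*
$$w=\big(W(\Delta y')-W(\Delta y)-\delta(\Delta y'-\Delta y)\big)_{y'\in B}.$$
We compare dependence functions by the pseudometric
$$\omega_B(\delta,\delta')=\max_{y\in B}\mathrm{TV}\big(Q_\delta^{B,y},Q_{\delta'}^{B,y}\big).$$
It is increasing in $B$ and invariant under translations of $B$. The next two theorems are proved in Appendices A.2 and A.3.

**Theorem 1.** Let $\delta,\delta'$ satisfy Assumption 3. Let $B^*$ be a box with spatial sides $k^*=\lceil L^{3/\kappa}/\Delta\rceil$ and temporal side $\min(n,k^*)$. Then
$$\mathrm{TV}(\mathbb P_\delta,\mathbb P_{\delta'})\le L^C\sqrt M\,\omega_{B^*}(\delta,\delta')+N^{-1}.$$

**Theorem 2.** Let $B$ be a box of physical diameter at most $C_1$. Suppose that $\mathcal D$ contains $M_0\ge1$ translates of $B$ at mutual physical distances at least $L^{2/\kappa}$. Let $\mathcal G$ be a family of at most $N^{C_1}$ dependence functions satisfying Assumption 3. Then there is an estimator $\hat\delta\in\mathcal G$ such that
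$$\mathbb P_\delta\big(\omega_B(\hat\delta,\delta)>L^CM_0^{-1/2}\big)\le C/N$$
for every $\delta$ satisfying Assumption 3 and $\min_{\delta^\circ\in\mathcal G}\omega_B(\delta,\delta^\circ)\le N^{-2}$.

## 4 Least squares estimation at selected lags

Let $B=\{1,\dots,k\}^d\times\{1,\dots,U\}$ with $U\le k$, and put
$$n_B=k^pU,\qquad \ell=U^{-1/p},\qquad r_B=n_B^{-1/2}U^{-1-1/p}.$$
Here and in Appendices A.4 and A.5 we drop the index from $\tau_1,A_1,\alpha_1$. We write
$$\gamma(x)=|Ax|^\alpha,\qquad x(z)=h-u\tau\quad\text{for }z=(h,u)\in\mathbb R^p\times\mathbb R .$$
Fix the coordinates of the blocks $j\ge2$. On the resulting slice $\{1,\dots,k\}^p\times\{1,\dots,U\}$, a profile has the form
$$w(s,t)=\Delta^{\alpha/2}X(s-t\tau)-\Delta^\alpha\gamma(s-t\tau-x_0)+g(t).\tag{4.1}$$
Here $X$ is a centred Gaussian field with semivariogram $\gamma$, the point $x_0$ comes from the anchor $y$, and $g$ collects all terms that do not depend on $s$.

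We use a small constant $\varepsilon_0$ and large constants $\Lambda_1,\Lambda_2$. They depend only on $\kappa$ and $d$, and are chosen in this order in Appendix A.4.

**Definition 1.** For $K\ge2$, a velocity $\tau\in[-1,1]^p$ is *$(K,U)$-generic* if the following hold.

(G1) $\langle u\tau\rangle\ge\ell/K$ for $1\le u\le U$.

(G2) Every point of $\mathbb R^p$ lies within $K\ell$ of $x(z)$ for some $z=(h,u)\in\mathbb Z^{p+1}$ with $|u|\le\varepsilon_0^2U$.

**Lemma 1.** Let $U\ge\varepsilon_0^{-2}$. Every $\tau\in\mathcal T^p_{K_0}$ is $(K,U)$-generic with $K=CK_0^p(\log eU)^{2p}$. For any $K$, the velocities that are not $(K,U)$-generic have Lebesgue measure at most $C/K$.

*Proof.* We use the following transference theorem (Cassels 1957, Chapter V, Theorem VI). Suppose that $\langle u\tau\rangle\ge b$ for all integers $0<u<S$, and put $G=S^{-1}b^{-p}$. Then for every $v\in\mathbb R^p$ there is an integer $u$ with $|u|\le(G+1)S/2$ and $\langle u\tau-v\rangle\le(G+1)b/2$.

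Given $G\ge1$, take $b=(\varepsilon_0^2U)^{-1/p}$ and $S=\varepsilon_0^2U/G$. The conclusion gives (G2) with $K=CG$. The hypothesis holds on $\mathcal T^p_{K_0}$ for $G=K_0^p(\log eU)^{2p}$, and in general it fails on a set of measure at most $CSb^p=C/G$. Condition (G1) is immediate on $\mathcal T^p_{K_0}$, and fails on a set of measure at most $CK^{-p}$. $\square$

Write $\nabla_z^2w(y)=w(y+z)-2w(y)+w(y-z)$ and $\nabla^4_z=\nabla^2_z\nabla^2_z$. Let $f=(\lfloor k/4\rfloor,0,\dots,0)$ be a long spatial lag, and let $B^\circ$ consist of the sites in $[k/4,k/2]^p\times[U/4,U/2]$. For lags with $|h|_\infty<k/4$ and $|u|<U/4$ define
$$\hat V(z)=\frac1{|B^\circ|}\sum_{y\in B^\circ}\big(\nabla_z^2w(y+f)-\nabla_z^2w(y)\big)^2 .\tag{4.2}$$
The filter in (4.2) removes $g$. Each filtered value has variance
$$V_\theta(z)=\Delta^\alpha\big[4(4-2^\alpha)\gamma(x(z))+2\nabla^4_{x(z)}\gamma(f)\big].\tag{4.3}$$

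**Definition 2 (Least squares velocity estimator).** Put $\varrho=\Lambda_1K\ell$, and let $e_1,\dots,e_p$ be the unit vectors of $\mathbb R^p$.

1. Let $z_0=(h_0,u_0)$ minimise $\hat V(z)$ over the integer lags with $\varepsilon_0U\le u\le3\varepsilon_0U$ and $|h|_\infty\le4\varepsilon_0k$.
2. For $i=1,\dots,p$, let $z_i=(h_i,u_i)$ minimise $|h-uh_0/u_0-\varrho e_i|$ over the integer lags with $|u|\le\varepsilon_0^2U$.
3. With $\mathcal H=\{z_1,\dots,z_p,2z_1\}\cup\{z_i\pm z_j:0\le j<i\le p\}$, let $\hat\tau$ be the velocity component of a minimiser over $\theta'\in\Theta$ of
$$\sum_{z\in\mathcal H}\hat V(z)^{-2}\big(\hat V(z)-V_{\theta'}(z)\big)^2.$$

If a step is undefined, put $\hat\tau=0$.

**Theorem 3.** Let $\theta,\theta'\in\Theta$. In (i) and (ii), assume that $\tau$ is $(K,U)$-generic, $U\ge\Lambda_2$ and $k\ge\Lambda_2K$.

(i) If $\Delta k\le1$ and $w$ has law $Q^{B,y}_{\delta_\theta}$, then for all $v>0$,
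$$\mathbb P(|\hat\tau-\tau|>v\,r_B)\le K^C\big(v^{-2}+n_B^{-1}\big).$$

(ii) If $\omega_B(\delta_\theta,\delta_{\theta'})\le1/400$, then $|\tau-\tau'|\le K^Cr_B\,\omega_B(\delta_\theta,\delta_{\theta'})$.

(iii) If $\tau$ satisfies (G1) and $\theta'$ differs from $\theta$ only in this velocity, then
$$\omega_B(\delta_\theta,\delta_{\theta'})\le CK(1+\Delta k)\,|\tau-\tau'|/r_B .$$

The proof is given in Appendix A.4.

## 5 Optimal estimation of the velocity

### 5.1 Windows of arbitrary mesh and extent

**Theorem 4.** Suppose that Assumptions 1 and 2 hold. There is an exponent $C=C(\kappa,d)$, and for every $K_0$ an integer $m_0$, such that the following hold as $N\to\infty$, uniformly in $m,n,\Delta$ and $\theta$.

(i) For $m,n\ge m_0$ there is an estimator $\hat\tau_1$ such that, whenever $\tau_j\in\mathcal T^{d_j}_{K_0}$ for all $j$,
$$\mathbb P_\theta\big(|\hat\tau_1-\tau_1|>r_NL^{C}\big)\to0 .$$

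(ii) If $\tau_1\in\mathcal T_{K_0}^p$ and $\theta'$ differs from $\theta$ only in $\tau_1$, with $|\tau_1-\tau_1'|\le r_NL^{-C}$, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$.

*Proof.* By (2.2), $\sqrt M\,r_N=(\Delta^{-p}T)^{-1/2}T^{-1-1/p}$. For each box used below, $r_B$ therefore equals $\sqrt M\,r_N$ up to a power of $L$. Moreover, $K$ can be taken to be at most a power of $L$.

Part (ii) follows from Theorem 1 and Theorem 3(iii), applied to $B^*$.

For (i), first take $k=\max(m_0,\lceil1/\Delta\rceil)$ and $U=\min(n,k)$. By Lemma 1, the conditions of Theorem 3(ii) hold if $m_0$ is large. We apply Theorem 2 with $M_0\ge ML^{-C}$ and with $\mathcal G$ given by an $N^{-C'}$-net of $\Theta$.

This net is fine enough if $C'$ is large. Indeed, a profile is a sum of $J+1$ independent components. Each is a fractional Brownian field evaluated at points that are $N^{-C}$-separated, and $\Delta\ge1/N$. By the decomposition (A.3) below, its increments from the anchor have covariance matrix at least $N^{-C}I$. Their means and covariances are uniformly Hölder continuous in $\theta$. Hence the nearest point of the net is within $N^{-2}$ of $\delta_\theta$ in $\omega_B$.

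Theorem 2 now gives $\omega_B(\hat\delta,\delta_\theta)\le L^CM^{-1/2}$ with probability tending to one. If this bound is at most $1/400$, Theorem 3(ii) finishes the proof.

Otherwise $M\le L^C$, and hence $1/\Delta\ge N^c$. Take instead $k=\lfloor1/(L\Delta)\rfloor$ and $U=\min(n,k)$. The physical diameter of this box tends to zero. By Lemma A.1(ii), with probability tending to one, $\log\eta$ equals on the box a constant plus a profile of law $Q^{B,y}_{\delta_\theta}$. Apply Definition 2 to $\log\eta$ and use Theorem 3(i). $\square$

The lower bound also excludes superefficiency on a set of positive measure.

**Corollary 1.** Fix all parameters except $\tau_1$. With $C$ as in Theorem 4, every sequence of estimators satisfies
$$\int_{[-1,1]^p}\mathbb P_{\tau_1}\big(|\hat\tau_1-\tau_1|\le r_NL^{-C-1}\big)\,d\tau_1\to0 .$$

*Proof.* Fix $j\in\mathbb N$ and put $v_i=(i/j)r_NL^{-C}e_1$ for $i=1,\dots,j$. For large $N$, the balls of radius $r_NL^{-C-1}$ around the points $\tau_1+v_i$ are disjoint. By Theorem 4(ii), for almost every $\tau_1$ the values of the integrand at these $j$ points sum to at most $1+o(1)$. Integration bounds the upper limit by $2^p/j$. $\square$

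### 5.2 A fixed window

Now let $m=n=1/\Delta$. Then $r_N=n^{-(p+3)/2-1/p}$, which is $n^{-3}$ for $p\le2$.

**Theorem 5.** For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and sets $E_n\subset[-1,1]^p$ of measure at most $\varepsilon$, such that the following hold for large $n$ and all $\theta\in\Theta$ with $\tau_1\notin E_n$.

(i) The estimator of Definition 2, applied to $\log\eta$ on a subcube and with tuning depending on $\varepsilon$, satisfies $\mathbb P_\theta(|\hat\tau_1-\tau_1|>C_\varepsilon r_N)\le\varepsilon$.

(ii) If $\theta'$ differs from $\theta$ only in $\tau_1$ and $|\tau_1-\tau_1'|\le r_N/C_\varepsilon$, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\varepsilon$.

*Proof.* By Lemma A.1(ii), choose $\varepsilon'>0$ such that, with probability at least $1-\varepsilon/2$, one storm attains the maximum throughout a given cube of side $k=\lfloor\varepsilon'n\rfloor$. Let $E_n$ consist of the velocities that fail to be $(K,k)$-generic or $(K,n)$-generic. Its measure is at most $\varepsilon$ for large $K$, by Lemma 1. Theorem 3(i) gives (i).

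For (ii), fix $y\in\mathcal D$ and let $w$ be the profile of the storm attaining $\eta_y$. Then $\min_{\mathcal D}\eta\ge\eta_ye^{\min w}$. Hence $\min_{\mathcal D}\eta>1/\lambda$ with probability at least $1-\varepsilon/8$, for some $\lambda=\lambda(\varepsilon)$. By (A.1), the expected number of storms with maximum above $1/\lambda$ and average at most $a$ over $\mathcal D$ is bounded by
$$\lambda\,\mathbb E\big[e^{\max w}\mathbf 1\{e^{\max w-\min w}>1/(a\lambda)\}\big]\le a\lambda^2\,\mathbb Ee^{3\max|w|}.$$
This is at most $\varepsilon/8$ for small $a=a(\varepsilon)$, by Lemma A.1(i). So with probability at least $1-\varepsilon/4$, the storms with average above $a$ determine the data. Lemma A.2 yields
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\varepsilon/2+Ca^{-1/2}\omega_{\mathcal D}(\delta_\theta,\delta_{\theta'}).\tag{5.1}$$
It remains to apply Theorem 3(iii). $\square$

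### 5.3 Exceptional velocities

**Proposition 1.** (i) Under Assumptions 1 and 2 there is an estimator with the following property. If $\tau_1=h/u$ for fixed $h\in\mathbb Z^p$ and $u\in\mathbb N$, and if $n>u$ and $m>|h|_\infty+1$, then $\mathbb P_\theta(\hat\tau_1=\tau_1)\to1$ as $N\to\infty$.

(ii) Let $m=n=1/\Delta$. Let $\theta,\theta'$ differ only in $\tau_1=e_1/(8n)$ and $\tau_1'=(1+\lambda)\tau_1$, where $\lambda=\lambda_n>0$. If $|\tau_1-\tau_1'|=o(n^{1/p}r_N)$, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$.

The proof is in Appendix A.5. Part (i) covers the points of non-differentiability in Buhl and Klüppelberg (2019), as well as the velocity $(1,1)$ of their simulation study. Part (ii) shows that a worst-case analysis over all velocities would miss the rate $r_N$.

**Remark 1.** The results concern exact observations from (2.1), and do not cover measurement error. We have not determined the correct logarithmic factors in Theorem 4. For large $M$ its estimator is a minimum distance estimator, and we make no claim about its computational cost.

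## A Appendix

### A.1 Storms and their profiles

Restricted to a finite set $B$, the storms form a Poisson process with some intensity $\nu$. For every $y\in B$,
$$\nu\text{ is the image of }\xi^{-2}d\xi\otimes Q_\delta^{B,y}(dw)\text{ under }(\xi,w)\mapsto\varphi=\xi e^w;\tag{A.1}$$
see Kabluchko et al. (2009) and Dombry et al. (2016). Hence, given $\eta_y=\xi$, the *leading storm* at $y$ is $\xi e^w$ with $w\sim Q^{B,y}_\delta$. The other storms form an independent Poisson process with intensity $\nu$ restricted to $\{\varphi_y<\xi\}$.

The formula for the tail dependence coefficient gives
$$\nu(\varphi_y>a,\ \varphi_{y'}>a)\le2a^{-1}\exp\{-\delta(\Delta y-\Delta y')/4\}.\tag{A.2}$$
The $\beta$-mixing coefficient of $\eta$ between disjoint sets $S,S'$ is at most $4\sum_{y\in S,y'\in S'}\nu(\varphi_y>1,\varphi_{y'}>1)$ (Dombry and Eyi-Minko 2012, Corollary 2.2). We write $\bar\varphi_I$ for the average of $\varphi$ over $I$.

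**Lemma A.1.** Suppose that Assumption 3 holds. Let $B$ be a box of physical diameter at most $C_1$, and let $y\in B$.

(i) Under $Q_\delta^{B,y}$ we have $\mathbb Ee^{3\max|w|}\le C$. This expectation tends to one, uniformly, as the physical diameter tends to zero.

(ii) Given $\eta_y=\xi$, the leading storm at $y$ attains the maximum throughout $B$, except with probability $C/\xi$. The constant $C$ can be taken to tend to zero with the physical diameter.

(iii) If $|B|\le N$, there is $a=L^{-C}$ such that, with probability at least $1-N^{-8}$, every storm attaining the maximum somewhere in $B$ has $\bar\varphi_B>a$.

*Proof.* Part (i) follows from Dudley's entropy bound and Gaussian concentration.

For (ii), another storm $\xi'e^{w'}$ can exceed $\xi e^w$ somewhere only if $\xi e^{\min w-\max w'}<\xi'<\xi$. The expected number of such storms is $\xi^{-1}\mathbb E[e^{\max w'-\min w}-1]$. Now use (i).

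For (iii), the sites within physical distance $cL^{-1/\kappa}$ of $y$ form a fraction at least $L^{-C}$ of $B$. If $c$ is small, then $\mathbb P(w_{y'}<-1)\le N^{-11}$ at each such site $y'$. So the average of $e^w$ is at least $L^{-C}$ with probability at least $1-N^{-10}$. For a suitable $a=L^{-C}$, (A.1) then gives
$$\nu\big(\varphi_y>1/(10L),\ \bar\varphi_B\le a\big)\le10LN^{-10}.$$
Also $\mathbb P(\eta_y\le1/(10L))=N^{-10}$. Sum both bounds over $y\in B$. $\square$

**Lemma A.2.** (i) Any two Gaussian laws satisfy $H\le C\,\mathrm{TV}$, with a universal constant.

(ii) Let $I\subset B$, and let $\nu,\nu'$ correspond to $\delta,\delta'$. Their restrictions to any measurable subset of $\{\bar\varphi_I>a\}$ satisfy $H^2\le Ca^{-1}\omega_B(\delta,\delta')^2$. The same bound holds for the Poisson processes with these restricted intensities.

*Proof.* (i) We may assume that the laws $Q,Q'$ are equivalent. Then $l=\log(dQ'/dQ)$ is a polynomial of degree at most two. Hypercontractivity and the Paley-Zygmund inequality give
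$$2\,\mathrm{TV}=\mathbb E_Q|e^l-1|\ge c\min(1,\|l\|_{L^2(Q)}).$$
The same lower bound holds with $Q'$. On the other hand, $H^2\le2$ and $4H^2\le\|l\|^2_{L^2(Q)}+\|l\|^2_{L^2(Q')}$.

(ii) Put $\mu=(\sqrt{d\nu}-\sqrt{d\nu'})^2$. We average over anchors, as in Dieker and Mikosch (2015). Insert $1=\sum_{y\in I}\varphi_y/(|I|\bar\varphi_I)$, apply (A.1) with anchor $y$ to the term indexed by $y$, and integrate over $\xi$. This gives
$$\mu(\bar\varphi_I>a)=\frac1{a|I|}\sum_{y\in I}H^2\big(Q_\delta^{B,y},Q_{\delta'}^{B,y}\big).$$
Now use (i). Finally, Poisson processes whose finite intensities are at Hellinger distance $H_0$ satisfy $H^2=2(1-e^{-H_0^2/2})\le H_0^2$. $\square$

### A.2 Proof of Theorem 1

Partition $\mathcal D$ into boxes $I_1,\dots,I_{M'}$ with sides at most $\lceil1/\Delta\rceil$, where $M'\le\min(CM,N)$. Take $a$ from Lemma A.1(iii), and put $R=L^{2/\kappa}$. Let $B_i$ be the union of the boxes $I_j$ within physical distance $R$ of $I_i$. It is contained in a translate of $B^*$.

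Call a storm *wide* if it exceeds $a$ at two sites of $\mathcal D$ at physical distance greater than $R$. By (A.2), wide storms have total intensity at most $N^{-8}$. Define
$$F_i^*=\{\bar\varphi_{I_i}>a,\ \bar\varphi_{I_j}\le a\text{ for all }j<i\}.$$
Define $F_i$ in the same way, but using only those $j<i$ with $I_j\subset B_i$. The sets $F_i^*$ are disjoint, $F_i$ depends only on $\varphi|_{B_i}$, and $F_i\setminus F_i^*$ consists of wide storms.

The point processes $\Pi_i=\{\varphi|_{B_i}:\varphi\in F_i^*\}$ are independent and Poisson. Suppose that no storm is wide and that the event in Lemma A.1(iii) occurs for every $I_j$. This has probability at least $1-2N^{-7}$. A storm attaining the maximum at $y$ then belongs to some $F_i^*$ with $y\in B_i$. So the data equal the pointwise maximum of the functions in $\Pi_1,\dots,\Pi_{M'}$, and this map does not depend on $\delta$.

Replace the $\Pi_i$ by independent Poisson processes whose intensities are the storm intensities on $B_i$, restricted to $F_i$. This changes their joint law by at most $N^{-7}$ in total variation. By Lemma A.2(ii) and independence, the new joint laws under $\delta$ and $\delta'$ satisfy $H^2\le CMa^{-1}\omega_{B^*}(\delta,\delta')^2$. Since $\mathrm{TV}\le H$, the theorem follows. $\square$

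### A.3 Proof of Theorem 2

**Part I: a separating event.** Take $\delta',\delta''\in\mathcal G$ and put $\omega=\omega_B(\delta',\delta'')$. Choose $y\in B$ and a set $S$ with $Q_{\delta'}^{B,y}(S)-Q_{\delta''}^{B,y}(S)=\omega$. Consider the event
$$E=\big\{\eta_y>\xi_0,\ (\log(\eta_{y'}/\eta_y))_{y'\in B}\in S\big\}.$$
Here $\xi_0=C'/a$, where $a$ is from Lemma A.1(iii) and $C'$ is large. We claim that
$$\mathbb P_{\delta'}(E)-\mathbb P_{\delta''}(E)\ge L^{-C}\omega-2N^{-8}.$$

Let $\tilde\eta$ be the maximum of the leading storm at $y$ and of the other storms with $\bar\varphi_B>a$. Replacing $\eta$ by $\tilde\eta$ changes each probability by at most $N^{-8}$.

Condition on $\eta_y=\xi>\xi_0$, noting that the law of $\eta_y$ is the same in both models. Regard the leading profile $w$ and the other retained storms as complete data. By Lemma A.2, their two conditional laws satisfy $H\le Ca^{-1/2}\omega$. The variable
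$$G=\mathbf 1\{\log(\tilde\eta/\xi)\in S\}-\mathbf 1\{w\in S\}$$
is the same function of the complete data in both models. Its conditional second moment is at most $C/\xi$, by Lemma A.1(ii). By the Cauchy-Schwarz inequality, the conditional expectations satisfy
$$|\mathbb E'G-\mathbb E''G|\le H\,(2\mathbb E'G^2+2\mathbb E''G^2)^{1/2}\le C\omega\,(a\xi_0)^{-1/2}\le\omega/2 .$$
Thus the other storms cancel at most half of the difference $\omega$, however small $\omega$ is. Integrating over $\xi>\xi_0$ proves the claim.

**Part II: the estimator.** For each of these at most $|\mathcal G|^2$ events, let $\hat P(E)$ be its relative frequency over the $M_0$ translates of $B$. Following Yatracos (1985), let $\hat\delta$ minimise $\max_E|\hat P(E)-\mathbb P_{\delta'}(E)|$ over $\delta'\in\mathcal G$.

By the mixing bound and (A.2), the joint law of the data on the translates is within $N^{-1}$ of the product law. Hoeffding's inequality gives
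$$\max_E|\hat P(E)-\mathbb P_\delta(E)|\le C(L/M_0)^{1/2}$$
with probability at least $1-C/N$. Let $\delta^\circ\in\mathcal G$ be closest to $\delta$. Lemmas A.1(iii) and A.2(ii) give $|\mathbb P_\delta(E)-\mathbb P_{\delta^\circ}(E)|\le N^{-1}$ for every $E$. Therefore
$$\max_E|\mathbb P_{\hat\delta}(E)-\mathbb P_{\delta^\circ}(E)|\le C(L/M_0)^{1/2}.$$
Apply Part I to the pair $(\hat\delta,\delta^\circ)$, and then the triangle inequality. $\square$

### A.4 Proof of Theorem 3

Let $\chi\ge0$ be a smooth radial positive definite function supported in the unit ball, with $\chi(0)=1$. By scaling, $\gamma(x)=c_\alpha\int_0^\infty(1-\chi(Ax/v))v^{\alpha-1}dv$. For $b>0$, split the integral at $v=\kappa b$. As far as increments are concerned, this gives
$$X=X^-+X^+\tag{A.3}$$
with independent Gaussian summands. The field $X^-$ is stationary, has variance $\asymp b^\alpha$, and is uncorrelated at distances at least $b$. The field $X^+$ is smooth, and $\mathbb E|X^+(x)-X^+(x')|^2\le Cb^{\alpha-2}|x-x'|^2$.

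**Part I: proof of (iii).** Put $b=\ell/(2K)$ and $v=U|\tau-\tau'|$. We may assume $v\le b$, since otherwise the bound is trivial. Move the anchor to the origin. Only the first block of the profile depends on the velocity, and it is a fixed linear function of the vector
$$\big(X(x(y))-\Delta^{\alpha/2}\gamma(x(y))\big)_y,$$
which has $n_B$ entries.

By (G1), the points $x(y)$ are $2b$-separated under $\tau$ and $b$-separated under $\tau'$. Given $X^+$, the vector therefore has covariance $\sigma^2I$ under both velocities, with the same $\sigma^2\asymp b^\alpha$. Each point moves by at most $v$, and the anchor does not move. So each conditional mean changes, in mean square, by at most
$$Cv^2\big(b^{\alpha-2}+\Delta^\alpha|x(y)|^{2\alpha-2}\big)\le Cv^2b^{\alpha-2}(1+\Delta k)^2 .$$
The conditional total variation distance is at most the Euclidean distance between the means divided by $\sigma$. Its expectation is at most $C(1+\Delta k)\sqrt{n_B}\,v/b$, which is the assertion.

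**Part II: quadratic variations.** From now on, assume the conditions of (i) and (ii). The ratio $\varrho/k\le\Lambda_1/\Lambda_2$ is as small as we wish. Call a non-zero integer lag *short* if $|u|\le4\varepsilon_0U$ and $|x(z)|\le3\varrho$. By (G1) there are at most $K^C$ short lags.

**Lemma A.3.** For a short lag $z$, the covariance matrix $\Sigma$ of the filtered values in (4.2) satisfies $\|\Sigma\|_{HS}\le K^Cn_B^{-1/2}\operatorname{tr}\Sigma$. If $\Delta k\le1$, then $\mathbb E(\hat V(z)/V_\theta(z)-1)^2\le K^C/n_B$.

*Proof.* Write $x=x(z)$. Homogeneity and Taylor's formula give
$$|\nabla_x^j\gamma(v)|\le C|x|^\alpha(1+|v|/|x|)^{\alpha-j},\qquad j=2,4 .$$
In particular, by (4.3) and uniformly on $\Theta$,
$$V_\theta(z)\asymp(\Delta|x(z)|)^\alpha\quad\text{whenever }|x(z)|\le ck.\tag{A.4}$$
By (G1), a ball of radius $i|x|$ with $i\ge1$ contains at most $K^Ci^p$ of the points $x(y)$. Since $8-2\alpha>4>p$,
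$$\sup_v\sum_y(1+|x(y)-v|/|x|)^{2\alpha-8}\le K^C.\tag{A.5}$$
The covariance of $\nabla^2_xX(0)$ and $\nabla_x^2X(v)$ is $-\nabla_x^4\gamma(v)$. Hence $\|\Sigma\|_{HS}^2\le K^Cn_B(\Delta|x|)^{2\alpha}$, while $\operatorname{tr}\Sigma\asymp n_B(\Delta|x|)^\alpha$. This proves the first claim.

Let $\mu$ be the mean vector of the filtered values. Each entry consists of two terms $\pm\Delta^\alpha\nabla_x^2\gamma(v)$ with $\Delta(|x|+|v|)\le C$. The square of such a term is at most $C(\Delta|x|)^\alpha(1+|v|/|x|)^{\alpha-4}$. By (A.5) and the Cauchy-Schwarz inequality, $|\mu|^2\le K^Cn_B^{-1/2}\operatorname{tr}\Sigma$. The second claim now follows from
$$\mathbb E\big(|B^\circ|\hat V(z)-\operatorname{tr}\Sigma\big)^2=2\|\Sigma\|_{HS}^2+4\mu^\top\Sigma\mu+|\mu|^4.\qquad\square$$

**Part III: inversion.** Call integer lags $z_0,\dots,z_p$ a *good basis* if, for $1\le i\le p$,
$$\varepsilon_0U\le u_0\le3\varepsilon_0U,\quad|x(z_0)|\le\varepsilon_0\varrho,\quad|u_i|\le\varepsilon_0^2U,\quad|x(z_i)-\varrho e_i|\le\varepsilon_0\varrho .$$
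In the coordinates $(x/\varrho,u/u_0)$, these vectors are within $O(\varepsilon_0)$ of the standard basis. All lags in the corresponding set $\mathcal H$ are short and satisfy $|x(z)|\asymp\varrho$.

**Lemma A.4.** Let $\mathcal H$ come from a good basis. If $\theta'\in\Theta$ satisfies $|V_{\theta'}(z)/V_\theta(z)-1|\le\epsilon\le1/2$ for all $z\in\mathcal H$, then $|\tau-\tau'|\le C\epsilon\varrho/U$.

*Proof.* Until the last line, the constants do not depend on $\varepsilon_0$. Write $x'(z)=h-u\tau'$ and $v=|\tau-\tau'|$.

We first localise $\tau'$. For $z\in\mathcal H$ we have $|x'(z)|\le3\varrho+C\varepsilon_0U$, so (A.4) applies to $\theta'$ if $\varepsilon_0$ is small. The values $V_{\theta'}(z)$, $z\in\mathcal H$, are comparable with each other, and hence so are the lengths $|x'(z)|$. In particular $|x'(z_0)|\le C|x'(z_1)|$, which implies
$$\varepsilon_0Uv-\varrho\le C(\varrho+\varepsilon_0^2Uv).$$
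For small $\varepsilon_0$ this gives $\varepsilon_0Uv\le C\varrho$. Consequently
$$|x'(z_0)|\le C\varrho,\qquad|x'(z_i)-\varrho e_i|\le C\varepsilon_0\varrho\quad(1\le i\le p).\tag{A.6}$$

Define a quadratic form $\Gamma$ on $\mathbb R^{p+1}$ by
$$\Gamma(z)^{\alpha/2}=4(4-2^\alpha)\Delta^\alpha\gamma(x(z))/V_\theta(z_1).$$
Define $\Gamma'$ likewise from $\theta'$, keeping the same denominator. Identify both forms with their matrices in the basis $z_0,\dots,z_p$. By (A.4) and (A.6), both matrices are bounded, and their submatrices indexed by $1,\dots,p$ are at least $cI$. Both forms take values $\asymp1$ on $\mathcal H$. Formula (4.3) reads
$$\frac{V_{\theta'}(z)}{V_\theta(z_1)}=\Gamma'(z)^{\alpha'/2}+\frac{\nabla_z^4(\Gamma')^{\alpha'/2}(f)}{2(4-2^{\alpha'})},\tag{A.7}$$
and similarly for $\theta$.

In this basis $f$ has norm $\asymp k/\varrho$. Every form on the segment from $\Gamma$ to $\Gamma'$ takes a value $\asymp(k/\varrho)^2$ at $f$. By Taylor's formula, the last term of (A.7) is therefore Lipschitz along the segment from $(\alpha,\Gamma)$ to $(\alpha',\Gamma')$, with constant at most $C(\varrho/k)^{2+\kappa}\log(k/\varrho)\le C(\varrho/k)^2$.

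The values $\Gamma(z)^{\alpha/2}$, $z\in\mathcal H$, determine $(\alpha,\Gamma)$ in a Lipschitz way. Indeed, the ratio of the values at $2z_1$ and $z_1$ is $2^\alpha$, and polarisation then gives $\Gamma$. So $D=|\alpha-\alpha'|+\|\Gamma-\Gamma'\|$ satisfies $D\le C\epsilon+C(\varrho/k)^2D$, whence $D\le C\epsilon$.

The kernel of $\Gamma$ is the line through $(\tau,1)$. It is spanned by $z_0-\sum_{i\ge1}a_iz_i$, where $a=(\Gamma_{ij})_{i,j\ge1}^{-1}(\Gamma_{i0})_{i\ge1}$. With $a'$ defined from $\Gamma'$, we have $|a-a'|\le C\epsilon$ and $|a'|\le C$. Applying $x(\cdot)$ to $z_0-\sum a_i'z_i$ gives
$$\Big(u_0-\sum a_i'u_i\Big)(\tau'-\tau)=\sum(a_i-a_i')\,x(z_i).$$
The first factor is at least $\varepsilon_0U/2$ for small $\varepsilon_0$. Fixing $\varepsilon_0$ completes the proof. $\square$

**Part IV: proof of (ii).** Put $u^*=\lceil2\varepsilon_0U\rceil$. Apply (G2) to the point $u^*\tau$, and add $(0,u^*)$ to the resulting lag. This gives a lag $z^*$ that is eligible in step 1 of Definition 2 and has $|x(z^*)|\le K\ell$. Applying (G2) also to the points $\varrho e_i$, we obtain a good basis, provided $\Lambda_1\ge1/\varepsilon_0$.

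By Devroye et al. (2018, Theorem 1.1), centred Gaussian laws with a common support satisfy
$$\frac1{100}\le\frac{\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))}{\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}\}}\le\frac32,\tag{A.8}$$
where the matrices are restricted to that support.

Let $\Sigma,\Sigma'$ be the covariance matrices of the filtered values at $z\in\mathcal H$ under $\theta,\theta'$, and put $\omega=\omega_B(\delta_\theta,\delta_{\theta'})$. Subtracting an independent copy removes the means and at most doubles the total variation distance. Hence the supports agree, and the Hilbert-Schmidt norm in (A.8) is at most $200\omega$. It follows that
$$\Big|\frac{V_{\theta'}(z)}{V_\theta(z)}-1\Big|=\frac{|\operatorname{tr}(\Sigma'-\Sigma)|}{\operatorname{tr}\Sigma}\le200\,\omega\,\frac{\|\Sigma\|_{HS}}{\operatorname{tr}\Sigma}\le\min\Big(\frac12,\ K^Cn_B^{-1/2}\omega\Big).$$
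Lemma A.4 gives (ii).

**Part V: proof of (i).** Put $b=\varepsilon_0\varrho/3$. By Lemma A.3, $\hat V(z^*)\le C(\Delta K\ell)^\alpha$ except with probability $K^C/n_B$.

Consider an eligible lag $z$ such that $x=x(z)$ has length greater than $b$. The filter uses a translate of the six points $\{-x,0,x\}+\{0,f\}$. After possibly changing the sign of $x$, we have $x\cdot f\ge0$. Then $-x$ is at distance at least $b$ from the other five points. So the filtered values of $X^-$ have variance at least $cb^\alpha$.

By (G1), their covariance matrix $\Sigma^-$ has at most $K^C$ non-zero entries in each row. Hence $\|\Sigma^-\|_{op}\le K^Cb^\alpha$. A vector $Y\sim\mathcal N(0,\Sigma^-)$ satisfies
$$\mathbb P\big(|Y|^2\le\tfrac12\operatorname{tr}\Sigma^-\big)\le\exp\{-\operatorname{tr}\Sigma^-/(16\|\Sigma^-\|_{op})\}$$
(Laurent and Massart 2000, Lemma 1). By Anderson's inequality, adding an independent vector to $Y$ cannot increase this probability. Therefore $\hat V(z)\ge c(\Delta b)^\alpha$ except with probability $\exp(-n_B/K^C)$.

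Choose $\Lambda_1$ so large that $cb^\alpha>C(K\ell)^\alpha$ and $b\ge K\ell$. There are at most $n_B$ eligible lags. So $|x(z_0)|\le b$ except with probability $K^C/n_B$.

On this event, $|h-uh_0/u_0-x(z)|\le b$ for all lags in step 2. By (G2), $|x(z_i)-\varrho e_i|\le3b$, so the selected lags form a good basis. Let $\epsilon$ be the maximum of $|\hat V(z)/V_\theta(z)-1|$ over all short lags. Then $\mathbb E\epsilon^2\le K^C/n_B$, by Lemma A.3. If $\epsilon$ is below a small constant, comparing the least squares criterion at its minimiser $\hat\theta$ and at $\theta$ gives $|V_{\hat\theta}(z)/V_\theta(z)-1|\le C\epsilon$ on $\mathcal H$. Lemma A.4 and Markov's inequality give (i). $\square$

### A.5 Proof of Proposition 1

(i) Search the window for a site $y$ and a lag $z=(h',u')$, with $u'\ge1$ and $h'$ in the first block, such that
$$\eta_y\,\eta_{y+z+e_1}=\eta_{y+z}\,\eta_{y+e_1}.\tag{A.9}$$
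If there is one, put $\hat\tau_1=h'/u'$. If $x(z)=0$, then by (4.1) the identity (A.9) holds whenever one storm attains all four maxima.

If $x(z)\ne0$, then (A.9) has probability zero. To see this, fix one of the countably many assignments of storms to the four sites, and take logarithms. If some $\log\xi_i$ has a non-zero coefficient, the resulting combination has a continuous law. Otherwise, either one storm serves all four sites, or two storms each serve a pair with opposite signs. In both cases the Gaussian part has positive variance. In the first case this holds because $X$ has a positive spectral density.

It remains to find a suitable quadruple at the lag $(h,u)$, and we may argue along subsequences. If $\Delta\to0$, a single quadruple succeeds with probability tending to one, by Lemma A.1(ii). If $\Delta$ is bounded below, the same lemma bounds the success probability away from zero. The window then eventually contains any fixed number of quadruples at diverging mutual distances, and the mixing bound completes the proof.

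(ii) The assumption means that $\lambda=o(n^{-(p+1)/2})$. By (5.1), which holds for all velocities, it suffices to show that $\omega_{\mathcal D}(\delta_\theta,\delta_{\theta'})\le C\lambda n^{(p+1)/2}$.

Move the anchor to the origin and use (A.3) with $b=1/2$. Under both velocities, the points $x(y)$ lie on $n^p$ segments, each within $1/4$ of an integer point. The restrictions of $X^-$ to different segments are independent. Along a segment, $X^-$ has spectral density
$$\psi(\zeta)=c\,|\zeta|^{-1-\alpha}\int_0^{c'|\zeta|}v^\alpha\hat\chi_1(v)\,dv,$$
where $\chi_1$ is the restriction of $\chi$ to a line through the origin. Thus $\psi(\zeta)\asymp(1+|\zeta|)^{-1-\alpha}$ and $|\zeta\psi'(\zeta)|\le C\psi(\zeta)$.

Changing the velocity dilates each segment by $1+\lambda$. This multiplies the spectral density by $1+O(\lambda)$. By (A.8), the change of covariance contributes at most $C\lambda n^{(p+1)/2}$ to the total variation distance.

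Given $X^+$, the mean function is $F=X^+-\Delta^{\alpha/2}\gamma$. On the segment at $s$ it changes by
$$v\mapsto F(s+(1+\lambda)ve_1)-F(s+ve_1),\qquad|v|\le1/8 .$$
The Cameron-Martin norm of this function is at most a constant times its Sobolev norm of order $(1+\alpha)/2$. The latter has second moment $O(\lambda^2)$, for three reasons. The derivatives of $X^+$ are stationary with finite variance. The derivatives of $\Delta^{\alpha/2}\gamma$ are uniformly bounded on the segments with $s\neq0$. For $s=0$, the change in $\gamma$ is a multiple $O(\lambda)$ of $|v|^\alpha$, which lies in this Sobolev space.

The change of mean therefore contributes at most $C\lambda n^{p/2}$. $\square$

## References

Brown, B.M., Resnick, S.I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* 14.

Buhl, S., Klüppelberg, C. (2019). Generalised least squares estimation of regularly varying space-time processes based on flexible observation schemes. *Extremes* 22. arXiv:1704.05656.

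Cassels, J.W.S. (1957). *An Introduction to Diophantine Approximation.* Cambridge University Press.

Davis, R.A., Klüppelberg, C., Steinkohl, C. (2013). Max-stable processes for modeling extremes observed in space and time. *J. Korean Statist. Soc.* 42.

Devroye, L., Mehrabian, A., Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Dieker, A.B., Mikosch, T. (2015). Exact simulation of Brown-Resnick random fields at a finite number of locations. *Extremes* 18.

Dombry, C., Engelke, S., Oesting, M. (2016). Exact simulation of max-stable processes. *Biometrika* 103.

Dombry, C., Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. *Stochastic Process. Appl.* 122.

Embrechts, P., Koch, E., Robert, C. (2016). Space-time max-stable models with spectral separability. *Adv. Appl. Probab.* 48(A).

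Engelke, S., Malinowski, A., Kabluchko, Z., Schlather, M. (2015). Estimation of Hüsler-Reiss distributions and Brown-Resnick processes. *J. R. Stat. Soc. B* 77.

Huser, R. (2013). *Statistical Modeling and Inference for Spatio-Temporal Extremes.* PhD thesis, EPFL.

Istas, J., Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Johnstone, I.M., Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

Kabluchko, Z., Schlather, M., de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Koike, Y. (2017). On the asymptotic structure of Brownian motions with a small lead-lag effect. *J. Japan Statist. Soc.* 47.

Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

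Lee, J., Stein, M.L. (2026). Advection-aligned block Vecchia inference for spatio-temporal Gaussian processes. arXiv:2611.08938.

Robert, C.Y. (2020). Power variations for a class of Brown-Resnick processes. *Extremes* 23.

Robinson, D., Milanfar, P. (2006). Statistical performance analysis of super-resolution. *IEEE Trans. Image Process.* 15.

Serre-Combe, C., Meyer, N., Opitz, T., Toulemonde, G. (2026). Spatio-temporal modeling of urban extreme rainfall events at high resolution. arXiv:2602.19774.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
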